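# Interactive Teaching of DNF Formulas with a Nearly Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

Mathias proved that DNF formulas can be taught with equivalence queries to a deterministic polynomial-time learner, even though an adversary may add correctly labeled examples to every answer. The number of queries, however, is controlled by the adversary, and it can be exponential for a target with two terms. We give a deterministic pair that teaches every $m$-term formula on $n$ variables with at most $m(n+2)+1$ equivalence queries, whatever the adversary does. The learner runs in polynomial time, uses only DNF hypotheses, and decodes no messages. For $3n\le m\le 2^{n/2}$ we show that the best bound for any pair, colluding or not, is $\Theta(mn/\log m)$. A second pair makes the size of the final formula independent of the adversary as well. Finally, when queries may mention irrelevant variables, we give a deterministic pair for Boolean circuits.

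## 1. INTRODUCTION

A model of teaching should tell us how quickly a concept can be conveyed to a cooperative learner. In the interactive model of Mathias [16], the learner asks queries, a teacher chooses helpful answers, and an adversary mixes these with other correct answers. The learner must be given time to read what the adversary adds. It is less clear why additional correct information should force it to ask more questions.

This does happen in the main result of that paper [16, Theorem 6], a deterministic pair for DNF formulas. Its learner forms a term from every two positive examples and then waits for each incorrect term to be refuted. The bound proved is $O(R^2)$ queries, where $R$ counts all examples received, including those of the adversary.

The dependence on the adversary is real. Let $f=y_1y_2\vee\bar y_1\bar y_2$, and let the adversary add $00\alpha$ and $11\alpha$ to the first answer, for $k$ different strings $\alpha\in\{0,1\}^{n-2}$. The learner forms the $k$ disjoint subcubes $**\alpha$, and each needs its own negative counterexample. So at least $k$ queries follow, and $k$ can be $2^{n-2}$.

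We remove this dependence. If no answer contains more than $a$ examples, our learner asks at most

$$m\bigl(2+\min\{n,\lceil\log(a+1)\rceil\}\bigr)+1$$

queries. For the formula above this is at most $2n+5$. The idea is that most incorrect terms need never be refuted individually. The learner holds its terms in groups, which it merges in pairs, and one negative example removes an entire group. The teacher has only to keep the group containing one true term from merging with an incorrect group. This takes one example each time the number of groups is halved.

For $3n\le m\le 2^{n/2}$ our bound is within a factor $O(\log m)$ of the optimum, even among pairs that collude and have unlimited time. We also obtain two further results.

- With $O(mn^4)$ queries, the learner can output a formula with fewer than $2mn^2$ terms against every adversary. The size of the output in [16] is bounded in terms of $R$.
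- Mathias gave a randomized learner for polynomial-size circuits and asked for a deterministic one. We provide one, under the convention that queries may mention variables on which the target does not depend.

Section 2 reviews earlier work. Sections 3 and 4 fix the notation and the model. Section 5 contains the main theorem, the lower bound, and an extension to unions of boxes. Section 6 treats short output formulas and circuits, and Section 7 lists open problems. The Appendix shows that a colluding pair attains the lower bound.

## 2. PREVIOUS WORK

Equivalence queries are due to Angluin [1]. She proved that polynomially many of them do not suffice for DNF when hypotheses are DNF formulas and counterexamples are chosen adversarially [2]. Hellerstein, Kletenik, Sellie, and Servedio [11] gave an essentially optimal $2^{\tilde O(\sqrt n)}$ algorithm for polynomial-size formulas in that setting.

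Goldman and Kearns [9] studied the teaching of arbitrary consistent learners, which for DNF takes exponentially many examples in the worst case. Lee, Servedio, and Wan [15] showed that $O(mn)$ examples suffice on average over targets. Goldman and Mathias [10] paired a teacher with a particular learner and let an adversary add examples. Later models of cooperative teaching [13, 17] are mainly concerned with the number of examples rather than the learner's running time.

Angluin and Dohrn [3] showed that $O(\log|\mathcal C|)$ proper equivalence queries suffice in expectation for a finite class $\mathcal C$ when counterexamples are random. Braverman et al. [5] extended such bounds to all symmetric rules for choosing counterexamples. For $m$-term DNF these results give $O(mn)$ expected queries. Their learners work with the whole version space, however, and are not known to run in polynomial time.

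Bshouty et al. [6] learn circuits in randomized polynomial time with equivalence queries and an NP oracle, and they simulate the oracle with subset and superset queries. This is the source of the randomized pair in [16, Theorem 4]. Köbler and Lindner [14] give a deterministic learner that needs a $\Sigma_2^p$ oracle.

The closest work to ours is [16], and we know of no later improvement of its DNF theorem. We take from it the model and the idea of conveying a term by two opposite corners.

## 3. PRELIMINARIES

The instance space is $\{0,1\}^n$, the variables are $y_1,\dots,y_n$, and logarithms are to base 2. We identify a Boolean function with its set of positive instances. A *term* is a satisfiable conjunction of literals, that is, a subcube. For instances $v$ and $w$, $\mathrm{term}(v,w)$ is the smallest subcube containing both. A set or list of terms also denotes their disjunction. A set of instances is used as a hypothesis by writing one term for each instance.

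The target is $f=t_1\vee\dots\vee t_m$ with $m\ge1$, and the $t_i$ are the *target terms*. The learner knows $n$ but not $m$. A term is an *implicant* if it is contained in $f$. A set of terms is *sound* if all its members are implicants. A counterexample to a hypothesis $h$ is *positive* if it lies in $f\setminus h$ and *negative* if it lies in $h\setminus f$.

For a positive instance $x$, let $\tau(x)$ be the target term of least index containing $x$. Let $\mathrm{opp}(x)$ be obtained from $x$ by flipping every variable not mentioned in $\tau(x)$. Then

$$\mathrm{term}(x,\mathrm{opp}(x))=\tau(x).$$

## 4. THE TEACHING MODEL

### 4.1. The Protocol

We use the model of [16] with equivalence queries. Each stage has four steps.

1. The learner poses a hypothesis $h$.
2. The adversary passes $h$ to the teacher, possibly among other queries.
3. The teacher answers each query with one labeled counterexample, or with "yes" if none exists.
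4. The adversary passes these answers to the learner, together with any correctly labeled examples it likes.

We write $\mathrm{EQ}(h)$ for the set of examples that the learner receives. It contains a counterexample to $h$ exactly when $h\not\equiv f$. The session ends when the learner gives its output, which must be equivalent to $f$ for every behavior of the adversary.

Let $a\ge1$ bound the number of distinct examples in any one answer set. A *polynomial-time learner* runs in time polynomial in $n$, the size of the target, and the length of the longest answer set. As in [16], the teacher and the adversary are computationally unbounded. A polynomial-time teacher for DNF would imply $\mathrm P=\mathrm{NP}$ [16, Theorem 7].

Our teachers answer each query independently of the other queries they receive. Added queries therefore produce only added examples and need no separate treatment. Where an algorithm may choose any object of some kind, it takes the lexicographically first.

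### 4.2. Collusion

The protocol does not prevent a teacher from spelling out the target in code, as a construction of Angluin in the Appendix of [16] shows. Mathias therefore adds an informal requirement [16, Statement 1]. The learner should treat examples only as labeled instances, and the teacher should treat queries only as requests for answers. We follow the same practice and explain for each pair how examples and queries are used. These explanations are informal, as the requirement is, and no proof depends on them.

## 5. TEACHING DNF FORMULAS

### 5.1. The Teacher/Learner Pair

The learner (Fig. 1) keeps a sound set $g$ and enlarges it in *passes*. A pass starts from a positive instance $x$ outside $g$. The learner proposes $x$ alone as its hypothesis, and the teacher replies with $\mathrm{opp}(x)$. This yields a set $C$ of candidate terms, one of which is $\tau(x)$. The procedure Sieve extracts from $C$ a sound subset that contains a target term.

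```
Learner:
1.  g ← ∅
2.  While EQ(g) contains a counterexample x to g
3.      V ← {x} ∪ (positive examples in EQ({x}))
4.      C ← {term(x,w) : w ∈ V}
5.      g ← g ∪ Sieve(C)
6.  Return g

Sieve(C):
1.  Put each term of C in a group of its own
2.  While there are at least two groups
3.      Pair the groups as (A1,B1), ..., (Ak,Bk);
            let D be the unpaired group, or ∅
4.      S ← EQ(A1 ∨ B1 ∨ A1 ∨ ... ∨ Ak ∨ Bk ∨ Ak ∨ D)
5.      Delete every group that accepts a negative example of S
6.      Merge Ai with Bi whenever both remain
7.  Return the remaining group, or ∅ if there is none
```

**FIG. 1.** The learner. In line 4 of Sieve the groups are written in the order shown, with each $A_i$ written twice.

Because of the repetition in line 4, the first copy of each paired group is immediately followed by a copy of its partner. The teacher (Fig. 2) finds a target term in the hypothesis and corrects the first mistake after it.

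```
Teacher, on hypothesis h:
1.  If h has a negative counterexample
2.      Let t be the target term of least index occurring in h
3.      If t exists and some non-implicant comes after
            the first occurrence of t
4.          Answer a negative instance of the first such non-implicant
5.      Else answer any negative counterexample
6.  Else if h accepts exactly one instance x, and opp(x) ≠ x
7.      Answer opp(x)
8.  Else answer any positive counterexample, or "yes" if there is none
```

**FIG. 2.** The teacher.

### 5.2. Analysis

Our main result is the following.

**THEOREM 1.** *The deterministic pair of Figs. 1 and 2 exactly identifies every $m$-term DNF formula on $n$ variables, using only equivalence queries with DNF hypotheses. Against every adversary the learner asks at most*

$$m\bigl(2+\min\{n,\lceil\log(a+1)\rceil\}\bigr)+1\;\le\;m(n+2)+1$$

*queries. It runs in time polynomial in $n$, $m$, and $a$, and its output has at most $m(a+1)$ terms.*

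We analyze Sieve first and then the passes. The first lemma uses only lines 1–5 of the teacher.

**LEMMA 1.** *For a nonempty set $C$ of terms, Sieve$(C)$ asks at most $\lceil\log|C|\rceil$ queries. If $C$ contains a target term, then Sieve$(C)$ returns a sound subset of $C$ that contains a target term.*

*Proof.* An iteration that starts with $r$ groups ends with at most $\lceil r/2\rceil$. This gives the query bound.

Let $t$ be the target term of least index in $C$. The groups are always disjoint subsets of $C$. We show by induction that $t$ always belongs to a sound group $G$. Initially $G=\{t\}$.

Consider one iteration. Since $G$ is sound and all examples are correctly labeled, line 5 does not delete $G$. If $G$ has no partner, or its partner is sound, then the group of $t$ is still sound after line 6.

Suppose that the partner $G'$ is not sound. The hypothesis then has a negative counterexample. All its terms come from $C$, so the teacher selects $t$ in its line 2. The first occurrence of $t$ lies in the first copy of $G$. It is followed by the rest of that copy, which consists of implicants, and then by a copy of $G'$. Hence the first non-implicant after $t$ belongs to $G'$, and the teacher returns a negative instance accepted by $G'$. The adversary cannot withhold this instance. Thus $G'$ is deleted before the merge, and $G$ is unchanged. ∎

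**LEMMA 2.** *The learner makes at most $m$ passes and returns a formula equivalent to $f$.*

*Proof.* We show that each pass keeps $g$ sound and adds a target term that was not in $g$.

If $g$ is sound, the counterexample $x$ in line 2 is positive and lies outside $g$. The hypothesis $\{x\}$ has no negative counterexample. So either $\mathrm{opp}(x)=x$, or the teacher answers $\mathrm{opp}(x)$. In both cases $\mathrm{opp}(x)\in V$, and hence $\tau(x)\in C$.

By Lemma 1, Sieve returns a sound set containing a target term. Every term of $C$ contains $x$, and no term of $g$ does, so this target term is new.

There are therefore at most $m$ passes. The learner stops only when $g$ has no counterexample. ∎

*Proof of Theorem 1.* In each pass $|C|\le|V|\le\min\{a+1,2^n\}$. By Lemma 1, a pass takes at most $2+\min\{n,\lceil\log(a+1)\rceil\}$ queries and adds at most $a+1$ terms. By Lemma 2, there are at most $m$ passes, followed by one last query. Apart from bookkeeping, the work per query consists of forming at most $a+1$ terms or evaluating $O(ma)$ terms on at most $a$ examples. ∎

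We turn to collusion. As in [16], the learner uses a positive example as a corner of a term, and a negative example to discard formulas that accept it. The proof holds for every choice of $x$ and every pairing of the groups, so the order of the examples carries no meaning.

Our teacher, unlike the DNF teacher of [16], looks at how the hypothesis is written. It does so only to decide which mistake to correct. For the bound $m(n+2)+1$, even the order of the terms can be ignored, as follows.

The candidates of a pass all contain $x$, so each is determined by the $n$-bit string marking its free variables. In iteration $j=1,\dots,n$, pair the groups whose strings agree in the first $n-j$ bits, and list the surviving terms in any order. Let the teacher refute a non-implicant whose string shares the longest prefix with that of $t$. The survivors sharing at least $n-j+1$ bits with $t$ form its group, which is sound. So if the partner group is not sound, the teacher's choice lies in it, and the induction of Lemma 1 goes through.

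### 5.3. A Lower Bound

The next theorem applies to colluding pairs as well.

**THEOREM 2.** *Let $3n\le m\le2^{n/2}$. Suppose that a pair with a deterministic learner identifies every DNF formula with at most $m$ terms using equivalence queries. Then for some target and some adversary the learner asks at least*

$$\frac{\lfloor m/2\rfloor\,\lfloor n/4\rfloor}{2\log m}$$

*queries. This holds for arbitrary hypotheses and unlimited running time.*

*Proof.* We construct a large set $X$ whose labels can be chosen freely while all other labels stay fixed.

Put $d=\lfloor n/4\rfloor$. Name $2d$ of the variables $z_1,\dots,z_d,u_1,\dots,u_d$, and call a setting of the others an *address*. There are at least $2^{n/2}$ addresses. Fix a set $B$ of $\lfloor m/2\rfloor$ of them.

With the convention $u_0=0$, call an instance *valid* if $u_d=1$ and

$$u_j=u_{j-1}+z_j\qquad(1\le j\le d)$$

as integers. Each address $\alpha$ has exactly $d$ valid instances $x_{\alpha,1},\dots,x_{\alpha,d}$, where $z_j$ is the only $z$-variable set to 1 in $x_{\alpha,j}$.

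Each equation with $j\ge2$ is violated by five settings of its three variables. The first equation is violated by two settings, and the condition $u_d=1$ by one. So the invalid instances form a DNF formula $f_0$ with at most $5d\le m/2$ terms.

Let $X=\{x_{\alpha,j}:\alpha\in B,\ 1\le j\le d\}$ and $k=|X|=\lfloor m/2\rfloor d$. For $Y\subseteq X$ define

$$f_Y=f_0\vee\bigvee_{\alpha\in B}\Bigl([\text{address}=\alpha]\wedge\bigwedge_{j:\,x_{\alpha,j}\notin Y}\bar z_j\Bigr).$$

This formula has at most $m$ terms. It accepts exactly the invalid instances and the members of $Y$.

The adversary adds no queries. To each answer it adds all counterexamples outside $X$, and it presents the result in sorted order. For a given query these additions do not depend on $Y$, and the teacher contributes at most one point of $X$. A query therefore has at most $k+1$ possible answer sets.

A learner that always stops within $q$ queries thus has at most $(k+1)^q$ possible outputs on these targets. It needs $2^k$, so $q\ge k/\log(k+1)$. Finally, $k+1\le m^2$. ∎

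### 5.4. Unions of Boxes

Mathias extends his pair to unions of boxes [16, Corollary 4]. Our improvement extends in the same way.

**COROLLARY 1.** *A deterministic pair with a polynomial-time learner identifies every union of $s$ axis-parallel boxes in $\{1,\dots,k\}^d$ with at most $s(3+\lceil2d\log k\rceil)+1$ equivalence queries. All hypotheses are unions of boxes.*

*Proof.* Lemma 1 holds unchanged with boxes in place of terms. Replace lines 6–7 of the teacher by the following rule. If $h$ is a list of points beginning with $x$, and the lowest or highest corner of the first target box containing $x$ is missing from the list, answer a missing corner.

In place of line 3, the learner starts with $V=\{x\}$ and twice adds to $V$ the positive examples of $\mathrm{EQ}(V)$, always listing $x$ first. Both corners are then in $V$. Let $C$ consist of the boxes that are spanned by two points of $V$ and contain $x$. Then $C$ contains a target box, and $|C|\le\min\{(2a+1)^2,k^{2d}\}$. The proof of Lemma 2 now applies. ∎

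## 6. SHORT FORMULAS AND CIRCUITS

The two pairs in this section use a teacher that returns the first counterexample in a fixed order. Such rules appear in [5, 12]. The learner does not need to know the order. We choose it by the usual counting argument for $\varepsilon$-nets [4]. If a set has fewer than $N$ points, its "first $N$ points" are all of them.

**LEMMA 3.** *Suppose that certain nonempty binary strings each name one pair of sets $E\subseteq U\subseteq\{0,1\}^n$. There is an order of $\{0,1\}^n$ with the following property. If a pair has a name of length at most $\ell$, and none of the first $8\ell$ points of $U$ lies in $E$, then $|E|\le|U|/4$.*

*Proof.* Choose the order uniformly at random. Fix a name of length $r$ for which $|E|>|U|/4$. The first $8r$ points of $U$ all miss $E$ with probability at most $(3/4)^{8r}\le8^{-r}$. Summing over all names gives at most $\sum_{r\ge1}2^r8^{-r}=1/3$. So some order avoids all of these events. ∎

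### 6.1. Bounding the Final Formula

**THEOREM 3.** *A deterministic pair with a polynomial-time learner identifies every $m$-term DNF formula using $O(mn^4)$ equivalence queries with DNF hypotheses, and outputs a formula with fewer than $2mn^2$ terms. Both bounds hold against every adversary.*

*Proof.* For sets of terms $g\subseteq g'$, consider the pair $U=f\setminus g$, $E=f\setminus g'$. Name it by a leading 1 followed by the terms of $g'$. Each term takes $2n$ bits, plus one bit for membership in $g$. Let $\pi$ be the order given by Lemma 3.

The teacher makes a list of all positive instances. It begins with two opposite corners of each target term and continues with the other positive instances in the order $\pi$. If $h$ has a negative counterexample, the teacher follows lines 1–5 of Fig. 2. Otherwise it returns the first instance of its list that $h$ rejects, or "yes" if there is none.

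The learner performs the following steps for $M=1,2,4,\dots$.

1. Set $P=\emptyset$. Repeat $2M$ times: add the positive examples of $\mathrm{EQ}(P)$ to $P$. Let $C=\{\mathrm{term}(v,w):v,w\in P\}$.
2. Set $I=\emptyset$. Repeat $M$ times: compute $G=\mathrm{Sieve}(C\setminus I)$, and add $G$ to $I$ unless $\mathrm{EQ}(G)$ contains a negative counterexample to $G$.
3. Set $g=\emptyset$, and run $n$ phases. A phase sets $Q=\emptyset$ and then, $2M+32Mn^3$ times, adds the positive examples of $\mathrm{EQ}(g\vee Q)$ to $Q$. It ends by adding to $g$ up to $Mn$ terms of $I$, chosen greedily to cover $Q$.
4. If $\mathrm{EQ}(g)$ contains no counterexample, output $g$.

Any output is correct and has at most $Mn^2$ terms. We show that step 4 succeeds whenever $M\ge m$.

Each query in step 1 supplies the first listed instance that is not yet in $P$. So $P$ receives all the corners, and $C$ contains every target term.

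In step 2 the set $I$ stays sound, because the teacher gives a negative counterexample whenever one exists. By Lemma 1, each repetition moves a target term into $I$ as long as one is missing. Thus $I$ ends up containing all of them.

Consider a phase of step 3 that changes $g$ to $g'$. Each greedy choice covers at least a $1/m$ fraction of what remains of $Q$. Since $2^n(1-1/m)^{Mn}<1$, the formula $g'$ covers $Q$.

The set $Q$ contains the first $2M+32Mn^3$ listed instances outside $g$. At most $2m$ of these are the initial corners, so $Q$ contains the first $32Mn^3$ points of $f\setminus g$ under $\pi$. The name of the pair for $g,g'$ has length at most $1+(2n+1)Mn^2\le4Mn^3$. Lemma 3 gives

$$|f\setminus g'|\le|f\setminus g|/4.$$

The adversary influences $g'$, but this does not matter, since the lemma holds for all named pairs at once. After $n$ phases no positive instance is uncovered. As $g\subseteq I$ is sound, $g\equiv f$.

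The learner therefore stops with $M<2m$. Since $|C|\le3^n$, each call of Sieve takes at most $2n$ queries. One value of $M$ thus costs $O(Mn^4)$ queries, and the total is $O(mn^4)$. Every set the learner handles has size polynomial in $n$, $m$, and $a$. ∎

The only new use of examples here is that positive examples are treated as points to be covered.

Some polynomial factor in $n$ is unavoidable in the size of the output. Feldman [7] proved that, for some constant $\gamma>0$, it is NP-hard to approximate within $n^\gamma$ the minimum number of terms of an $n$-variable function given by its truth table. An adversary may answer every query with the set of all counterexamples. Such a session can be simulated from the truth table in time $2^{O(n)}$, without the teacher. So unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time learner with DNF hypotheses always outputs at most $mn^\gamma$ terms.

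### 6.2. Circuits

The randomized pair for circuits in [16] obtains an NP oracle from its queries, following [6]. We use the same simulation, which needs one variable for each bit of the witness. In this subsection only, a hypothesis may therefore mention variables beyond $y_n$, on which the target does not depend. Counterexamples to it assign these variables too. Gates have fan-in at most two.

**THEOREM 4.** *Under this convention, a deterministic pair with a polynomial-time learner identifies every circuit with $n\ge2$ inputs and at most $s$ gates, where $s\ge n$. Against every adversary it uses $O(n^3s\log s)$ equivalence queries. The hypotheses are circuits on $O(s\log s)$ variables, and the output is a circuit on $y_1,\dots,y_n$ with $O(ns)$ gates.*

*Proof.* We use boosting [8], with samples supplied by the teacher.

Consider tuples $(M,t,j,c,\phi,g_1,\dots,g_t)$, where $M\ge n$, $0\le j<t\le6n$, $c\in\{0,1\}$, and $\phi,g_1,\dots,g_t$ are $n$-input circuits with at most $M$ gates each. Such a tuple names the pair

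$$U=\{x:\phi(x)=c\text{ and exactly }j\text{ of }g_1,\dots,g_{t-1}\text{ accept }x\},\qquad E=\{x\in U:g_t(x)\ne c\}.$$

A standard encoding gives the tuple a length of at most $\ell_M=O(nM\log M)$. Let $\pi$ be the order given by Lemma 3. It depends only on $n$.

The teacher prefers negative counterexamples in odd stages and positive ones in even stages. For a hypothesis on $y_1,\dots,y_n$ it returns the $\pi$-first counterexample of the preferred sign. For a hypothesis with extra variables it returns any counterexample of that sign. If none has the preferred sign, it gives any correct answer.

To *probe* a circuit $\Gamma$, the learner asks $\mathrm{EQ}(\Gamma)$ in an odd stage and $\mathrm{EQ}(\neg\Gamma)$ in the next. All its queries are made in probes. For each label $c$, the two answers include a point of $\Gamma$ with label $c$ if there is one. For a circuit on $y_1,\dots,y_n$ they include the $\pi$-first such point. In particular, a probe decides whether $\Gamma$ is satisfiable, and also whether $\Gamma\equiv f$.

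For $M=n,2n,4n,\dots$ the learner builds $g_1,\dots,g_{6n}$ in turn, keeping a labeled sample $Q\subseteq\{0,1\}^n$. It builds $g_t$ in two steps.

1. For each $j=0,\dots,t-1$ it repeats the following $8\ell_M$ times. It probes the circuit "$x\notin Q$, and exactly $j$ of $g_1,\dots,g_{t-1}$ accept $x$," and adds the $n$-bit examples received to $Q$.
2. It finds a circuit $g_t$ with at most $M$ gates that agrees with $Q$, fixing the $O(M\log M)$ bits of its description one at a time by satisfiability tests. If there is none, it goes on to the next $M$.

It then probes the majority vote of $g_1,\dots,g_{6n}$ and outputs this circuit if it is equivalent to $f$.

Suppose $M\ge s$. Then $g_t$ always exists, since $f$ agrees with $Q$. Take $\phi=f$. As $j$ and $c$ vary, the sets $U$ partition $\{0,1\}^n$. After step 1, $Q$ contains the first $8\ell_M$ points of each of them. By Lemma 3, $g_t$ errs on at most a quarter of each.

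Let $e_t(x)$ be the number of circuits among $g_1,\dots,g_t$ that err on $x$, and put $\Phi_t=\sum_x2^{e_t(x)}$. On each set $U$ the function $e_{t-1}$ is constant: it equals $j$ if $c=0$ and $t-1-j$ if $c=1$. Hence $\Phi_t\le\frac54\Phi_{t-1}$. Since $(5/4)^6<4$, every $x$ satisfies

$$2^{e_{6n}(x)}\le\Phi_{6n}\le2^n(5/4)^{6n}<2^{3n}.$$

So fewer than half of the circuits err on $x$, and the majority vote is equivalent to $f$.

The learner thus stops with $M<2s$. One value of $M$ costs $O(n^2\ell_M)$ queries, which gives the stated total. Every probed circuit can be built in time polynomial in $M$ and $|Q|$. ∎

This learner uses examples only as labeled data to be fitted. From a satisfiability test it keeps one bit, over which the teacher has no choice. The order $\pi$ is fixed before the target is chosen, so it cannot contain a description of the target.

## 7. CONCLUDING REMARKS

DNF formulas can be taught to an efficient deterministic learner with $O(mn)$ queries, however many examples the adversary adds. We leave three questions open.

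The lower bound of Theorem 2 is attained in the Appendix, but by a pair that plainly colludes. Can the factor $\log m$ be saved without collusion?

Theorem 3 obtains a short output at the price of more queries. Can one deterministic pair, without collusion, achieve $O(mn)$ queries and $O(mn)$ terms?

Theorem 4 answers the question of Mathias about circuits only when queries may use extra variables. Without them, the simulation at the end of Section 6.1 would turn its guarantee into an efficient $O(n)$-approximation of circuit size from truth tables. If the output may instead grow with the adversary's additions, is there a non-colluding pair that needs no extra variables?

## APPENDIX: ATTAINING THE LOWER BOUND BY COLLUSION

Like Angluin's construction in [16], the following pair transmits a description of the target. Here, however, the number of queries does not depend on the adversary. Together with Theorem 2, it shows that the query complexity of the protocol itself is $\Theta(mn/\log m)$ for $3n\le m\le2^{n/2}$. In this appendix, hypotheses may contain contradictory terms.

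**THEOREM 5.** *For $m,n\ge2$, a deterministic colluding pair with a polynomial-time learner identifies every $m$-term DNF formula using $O(mn/\log m)$ equivalence queries with DNF hypotheses.*

*Proof.* A *round* consists of two queries, one identically false and one identically true. The learner writes its whole state into both, using the terms $y_1\bar y_1$ and $y_2\bar y_2$ as bits. Every instance is a counterexample to one of the two queries. So in one round the teacher can read the state and deliver any instance it wishes.

The learner tries $M=4,16,64,\dots$. Put $b=\frac12\log M$. Encode formulas with at most $M$ terms by strings of a common length $rb$, where $r=O(Mn/b)$. If $M\ge m$, let $\sigma$ be the code of $f$. If $M<m$, the teacher gives arbitrary correct answers.

The learner keeps a list $\Lambda$ of prefixes, initially holding only the empty string. Let $W$ be the set of instances not yet received for this value of $M$; the learner stores its complement. In each round the $2^b|\Lambda|$ extensions of members of $\Lambda$ by $b$ bits are assigned cyclically to the points of $W$, in lexicographic order. The teacher delivers the point assigned to the next prefix of $\sigma$.

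Let $D$ be the set of points of $W$ received in the round, so $|D|\le2a$. If $|D|>|W|/2^{b+1}$, the round is *void* and $\Lambda$ is unchanged. Otherwise $\Lambda$ is replaced by the extensions assigned to points of $D$. Their number is at most

$$|D|\left(\frac{2^b|\Lambda|}{|W|}+1\right)\le\frac{|\Lambda|}{2}+2a.$$

In both cases $D$ is removed from $W$. By induction $|\Lambda|\le4a$ throughout, and if $M\ge m$ then $\Lambda$ always contains a prefix of $\sigma$.

Each void round multiplies $|W|$ by less than $1-2^{-b-1}$. So $W$ is empty after at most $2^{b+1}n$ void rounds. If $W$ becomes empty, the learner has received the whole truth table, and it outputs the list of positive instances.

Otherwise, after $r$ rounds that are not void, $\Lambda$ is a list of at most $4a\le2^{n+2}$ formulas. The learner reduces it by a knockout tournament of at most $n+2$ rounds. From each pair it keeps the first formula unless an example of that round refutes it, and in that case it keeps the second. An unpaired formula advances.

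In each of these rounds the teacher selects a formula equivalent to $f$ and refutes its partner, if the partner is incorrect. A correct formula in first position is always kept. A correct formula in second position, if selected, loses only to another correct formula. So when $M\ge m$ the winner is correct. The learner tests the winner with one query, and goes on to the next $M$ if the test fails or the list is empty.

One value of $M$ costs $O(r+2^bn)=O(Mn/\log M)$ queries. The last value is less than $4m$, so the total is $O(mn/\log m)$. All lists have length polynomial in $n$, $m$, and $a$. ∎

## REFERENCES

1. D. Angluin, Queries and concept learning, *Mach. Learning* **2** (1988), 319–342.
2. D. Angluin, Negative results for equivalence queries, *Mach. Learning* **5** (1990), 121–150.
3. D. Angluin and T. Dohrn, The power of random counterexamples, *in* "Proceedings, Algorithmic Learning Theory, 2017."
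4. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* **36** (1989), 929–965.
5. M. Braverman, R. Livni, Y. Mansour, S. Moran, and K. Nissim, Learning from equivalence queries, revisited, arXiv:2604.04535, 2026.
6. N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon, Oracles and queries that are sufficient for exact learning, *J. Comput. System Sci.* **52** (1996), 421–433.
7. V. Feldman, Hardness of approximate two-level logic minimization and PAC learning with membership queries, *in* "Proceedings, ACM Symposium on Theory of Computing, 2006."
8. Y. Freund and R. E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, *J. Comput. System Sci.* **55** (1997), 119–139.
9. S. A. Goldman and M. J. Kearns, On the complexity of teaching, *J. Comput. System Sci.* **50** (1995), 20–31.
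10. S. A. Goldman and H. D. Mathias, Teaching a smarter learner, *J. Comput. System Sci.* **52** (1996), 255–267.
11. L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio, Tight bounds on proper equivalence query learning of DNF, *in* "Proceedings, Conference on Learning Theory, 2012"; arXiv:1111.1124.
12. O. H. Ibarra and T. Jiang, Learning regular languages from counterexamples, *J. Comput. System Sci.* **43** (1991), 299–316.
13. D. Kirkpatrick, H. U. Simon, and S. Zilles, Optimal collusion-free teaching, *in* "Proceedings, Algorithmic Learning Theory, 2019."
14. J. Köbler and W. Lindner, Oracles in $\Sigma_2^p$ are sufficient for exact learning, *Internat. J. Found. Comput. Sci.* **11** (2000).
15. H. K. Lee, R. A. Servedio, and A. Wan, DNF are teachable in the average case, *Mach. Learning* **69** (2007), 79–96.
16. H. D. Mathias, A model of interactive teaching, *J. Comput. System Sci.* **54** (1997), 487–501.
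17. S. Zilles, S. Lange, R. Holte, and M. Zinkevich, Models of cooperative teaching and learning, *J. Mach. Learning Res.* **12** (2011), 349–384.
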